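# Recovering Indefinite Curvature at Optimal Cost by Structured Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured quasi-Newton method splits the Hessian of a finite sum into a known part and a remainder that is learned from gradient differences. We determine how many component gradients this takes for $N$ nonconvex components in dimension $n$. The cost is governed by an affine-invariant number $\chi$ that measures cancellation among the component Hessians. The condition number enters only through a logarithm. Approximating the Hessian to relative accuracy $\eta$ takes $\tilde\Theta(\min\{Nn,\ N+\chi^2n/\eta^2\})$ gradients. If a matrix bounding the negative curvature is known and has relative size $\rho$, a Newton direction takes $\tilde\Theta(\min\{Nn,\ N+n+N^{4/5}n^{1/5}\rho^{2/5}\})$ gradients. Without that matrix, polynomially more can be necessary. The lower bounds hold for all randomized algorithms. As an application, we find stationary points of nonconvex finite sums at a cost that is polylogarithmic in the Lipschitz constant of the gradient.

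## 1. Introduction

We study the problem
$$
\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=\frac1N\sum_{i=1}^N\psi_i(\theta),\tag{1}
$$
where the components $\psi_i$ are smooth and possibly nonconvex. Cost is measured in component gradients, and $N$ of them make a *pass*.

Part of the Hessian is often available, for example a Gauss–Newton matrix. Structured and partitioned quasi-Newton methods [9, 12] exploit such knowledge and use secant equations for the rest. Yang, Xu, Chen, Wen and Chen [25] developed this approach for (1), adding a stochastic *refinement matrix* to a known *base matrix*. Their local theorem assumes that every component of the remainder is positive definite and that the sample size grows superlinearly. It does not say how much gradient information the refinement needs, or what happens when the components are indefinite.

Other Hessian approximations do not settle this. Uniform subsampling [20] needs a sample size polynomial in the condition number. The Newton sketch [18] needs a Hessian square root. Leverage-score sampling [3] and Nyström preconditioning [11] need positive semidefinite matrices. The structured matrix learning results of [5] concern a single matrix and the Frobenius norm.

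For a strongly convex sum of nonconvex components with condition number $\kappa$, accelerated variance reduction uses $\tilde O(N+N^{3/4}\sqrt\kappa)$ gradients [4, 23]. Zhou and Gu [26] proved a matching lower bound for linear-span methods under average smoothness. Recent lower bounds for nonconvex finite sums appear in [17, 27]. These results allow the dimension to grow with the other parameters. For a single matrix, lower bounds against all randomized algorithms are given in [7, 10].

We ask for the cost of curvature information when $N$ and $n$ are prescribed, the components are indefinite, and the conditioning may be very poor.

### 1.1. Contribution

(1) We construct a refinement matrix for arbitrary indefinite components. It gives a relative $\eta$-approximation of the Hessian from $\tilde O(N+\chi^2n/\eta^2)$ secant pairs. The method is not told how the components cancel.

(2) When a bound on the negative curvature is known, we compute a Newton direction from $\tilde O(N+n+N^{4/5}n^{1/5}\rho^{2/5})$ pairs. This can be far cheaper than learning the Hessian.

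(3) Capped at $Nn$, both bounds are optimal up to logarithms. Withholding the curvature bound can raise the cost of a direction by a polynomial factor, so partial Hessian information provably helps.

(4) For nonconvex $\Psi$, we obtain a global complexity bound in which the Lipschitz constant of $\nabla\Psi$ appears only inside logarithms.

These are oracle complexity results in exact arithmetic. The methods use dense $n\times n$ linear algebra between evaluations.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|x\|_A^2=x^\top Ax$. The space $\mathbb S^k$ of symmetric $k\times k$ matrices carries the Frobenius inner product. The positive and negative parts of $X$ are $X_+$ and $X_-$, and $\pm X\preceq D$ means $-D\preceq X\preceq D$.

## 2. Structures of the Remainder

### 2.1. Secant Pairs

Fix $\theta$ and let $H_i$ be the known part of $\nabla^2\psi_i(\theta)$, possibly zero. Write the Hessian, with any damping included, as
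$$
A=H+\sum_{i=1}^NA_i,\qquad A_i=\frac1N\big(\nabla^2\psi_i(\theta)-H_i\big).\tag{2}
$$
The base matrix $H$ is known. The $A_i$ are accessed through *products* $(i,v)\mapsto A_iv$. A product with a vector in the span of earlier queries to the same component is free, so no component costs more than $n$ products.

For quadratic components, a product is equivalent to a component gradient. In general we use the structured secant vector
$$
\frac1N\Big(\frac{\nabla\psi_i(\theta+hv)-\nabla\psi_i(\theta)}{h}-H_iv\Big).
$$
For unit $v$, it is within $h\operatorname{Lip}(\nabla^2\psi_i)/(2N)$ of $A_iv$. The next lemma, proved in Appendix D, lets us work with exact products.

**Lemma 1.** *Let $\omega>0$, $\delta\in(0,1)$ and $\nu=\omega/[N(\sqrt{2n}+\sqrt{2\log(2N/\delta)})]$. Suppose products with unit vectors are available with error at most $\delta\nu/\sqrt{Nn}$. Any algorithm that uses exact products can be simulated, with no extra queries, so that its output is within total variation distance $\delta$ of its output on a random symmetric input $(A_i+E_i)$. This input satisfies $\mathbb P(\sum_i\|E_i\|>\omega)\le\delta$.*

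### 2.2. The Cancellation Number

For $A\succ0$, define
$$
\chi_*=\min\Big\{\chi:\ \text{there are }D_i\text{ with }\pm A_i\preceq D_i\text{ and }\sum_iD_i\preceq\chi A\Big\}.\tag{3}
$$
For $n=1$ and $H=0$, this is $\sum_i|A_i|/\sum_iA_i$, the condition number of summation. It is invariant under linear changes of variables. It is at most $1$ if $H$ and all $A_i$ are positive semidefinite.

Indefinite remainders are the usual case. The output of a feedforward ReLU network is locally affine in the weights of each layer. Each per-sample remainder of the Gauss–Newton matrix therefore has zero trace, and is indefinite unless it vanishes.

The best $D_i$ cannot be read off from $A_i$ alone. Take $H=I$ and the components $\pm(e_1e_j^\top+e_je_1^\top)$ for $j\ge2$. Their matrix absolute values give only $\chi_*\le2(n-1)$. The choice $te_1e_1^\top+t^{-1}e_je_j^\top$ with $t=(n-1)^{-1/2}$ gives $\chi_*\le2\sqrt{n-1}$. An algorithm has to compete with the best such choice without seeing it.

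### 2.3. Majorants of the Negative Curvature

We call $K$ a *majorant* if there are matrices $C_i$ with
$$
C_i\succeq0,\qquad A_i+C_i\succeq0,\qquad\sum_iC_i\preceq K.\tag{4}
$$
The $C_i$ need not be known. For example, $K=L_-I$ is a majorant when $H_i=0$ and the weak convexity moduli of the $\psi_i$ average to at most $L_-$.

Suppose $H\succeq0$ and $K\preceq\rho A$. Then $D_i=A_i+2C_i$ gives $\chi_*\le1+2\rho$. Conversely, $C_i=D_i$ shows that a majorant with $\rho\le\chi_*$ always exists. What matters is whether the algorithm knows one.

## 3. Structured Quasi-Newton Methods with Reweighted Sketches

### 3.1. Randomly Truncated Block Updates

The routine **Sketch** receives product access to symmetric $F_1,\dots,F_N$, a bound $\tau\ge\sum_i\|F_i\|_*$, an accuracy $\alpha\in(0,1]$ and a failure probability $\delta$. Set
$$
J=\lceil\log_2n\rceil+1,\quad u=25+\Big\lceil\log\frac{10NnJ}{\delta}\Big\rceil,\quad k_l=32u\,2^l,\quad\beta=\frac{\alpha}{12J},\quad\vartheta=\frac{\beta^2\tau}{2nu}.
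$$

For each $i$, draw $\xi_i$ uniformly from $(0,1)$ and put $R_0=F_i$, $p_0=1$. Execute the levels $l=0,\dots,J-1$ as long as $\xi_i\le p_l$. At level $l$, draw a standard Gaussian $\Omega_l\in\mathbb R^{n\times k_l}$, let $O$ be an orthonormal basis of the range of $R_l\Omega_l$, and set
$$
\begin{aligned}
\Delta_l&=OO^\top R_l+R_lOO^\top-OO^\top R_lOO^\top,& R_{l+1}&=R_l-\Delta_l,\\
c_{l+1}&=20\|R_l\Omega_l\|_F/k_l,& p_{l+1}&=\min\{p_l,\ c_{l+1}/\vartheta\}.
\end{aligned}\tag{5}
$$
A level costs at most $2k_l$ products.

The matrix $\Delta_l$ is the block Powell-symmetric-Broyden correction [22] for the multi-secant condition $\Delta_lO=R_lO$. The directions come from the range finder of [13]. Deflating before sampling is the idea behind Hutch++ [16], and the random truncation follows [19].

Let $S^0$ be the sum, over all components, of the $\Delta_l$ with $p_l=1$. Let $S^\pm$ be the sum of $(\Delta_l)_\pm/p_l$ over the executed levels with $p_l<1$. The routine returns
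$$
X=S^0+S^+-S^-,\qquad\Gamma=2\beta(S^++S^-)+\frac{\alpha\tau}{3n}I.
$$

**Lemma 2.** *With probability at least $1-\delta$, Sketch uses $O(Nu+nJ^3u^{3/2}/\alpha^2)$ products, and*
$$
\pm\Big(X-\sum_iF_i\Big)\preceq\Gamma,\qquad\operatorname{tr}\Gamma\le\alpha\tau.
$$

Thus $\Gamma$ shows in which directions the estimate may be inaccurate.

### 3.2. Reweighting the Unresolved Directions

The routine **Fit**$(B,\eta_0)$ receives $B\succeq A$, $\eta_0\in(0,1]$ and $\chi\ge\max\{1,\chi_*\}$. It uses matrix multiplicative weights [6] to emphasize directions that earlier sketches left unresolved.

Put $\tilde A_i=B^{-1/2}A_iB^{-1/2}$ and $T=\lceil8\log(2n)\rceil$. For $t=1,\dots,T$:

1. Set $Y_t=\exp(\sum_{s<t}P_s)/\operatorname{tr}\exp(\sum_{s<t}P_s)$.
2. Apply Sketch to the matrices $Y_t^{1/2}\tilde A_iY_t^{1/2}$, with $\tau=\chi$, $\alpha=\eta_0/(64\chi)$ and failure probability $\delta/T$.
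3. From its output, form $X_t=Y_t^{-1/2}XY_t^{-1/2}$ and $\Gamma_t=Y_t^{-1/2}\Gamma Y_t^{-1/2}$.
4. Let $P_t$ be the spectral projector of $\Gamma_t$ for eigenvalues above $\eta_0/4$, and put $P_t^\perp=I-P_t$.

The output is $\Lambda=B^{1/2}\hat XB^{1/2}$, where
$$
\hat X\in\arg\min_{X\in\mathbb S^n}\sum_{t=1}^T\|P_t^\perp(X-X_t)P_t^\perp\|_F^2.\tag{6}
$$

**Lemma 3.** *With probability at least $1-\delta$, Fit uses $\tilde O(N+\chi^2n/\eta_0^2)$ products and returns $\Lambda$ with $\pm(H+\Lambda-A)\preceq\eta_0B$.*

### 3.3. The Refinement Matrix and the Direction

Starting from a crude upper bound on $A$, we repeatedly halve its excess. Such homotopies are standard in preconditioning; see [14].

> **Algorithm 1. Structured quasi-Newton matrix**
>
> Input: $H$, $\chi$, $\eta$, and $B_0,\kappa$ with $A\preceq B_0\preceq\kappa A$.
>
> 1. Put $j_*=\lceil\log_2\kappa\rceil$.
> 2. For $j=0,\dots,j_*-1$, set $B_{j+1}=H+\mathrm{Fit}(B_j,1/4)+B_j/4$.
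> 3. Set $\Lambda=\mathrm{Fit}(B_{j_*},\eta/3)$ and return $B=H+\Lambda$.

When a majorant $K$ is known, we apply Algorithm 1 to $A+2K$ instead, with base matrix $H+2K$. We then solve $Ad=-g$ by the conjugate gradient (CG) method with preconditioner
$$
\hat A=\frac{B}{1-\eta}-2K,\qquad\eta=\min\Big\{\frac12,\ \Big(\frac{n^2}{N^2\rho}\Big)^{1/5}\Big\}.\tag{7}
$$
For $\rho=0$ we take $\eta=1/2$.

## 4. Theoretical Analysis

### 4.1. Cost of the Matrix and of the Direction

**Assumption 1.**

1.1) $A\succ0$ and $H\succeq0$. The algorithm knows $H$, and knows $B_0,\kappa$ with $A\preceq B_0\preceq\kappa A$.

1.2) The algorithm knows $\chi\ge\max\{1,\chi_*\}$.

1.3) The algorithm knows a majorant $K$ and a number $\rho\ge0$ with $K\preceq\rho A$.

Any bounds on the extreme eigenvalues of $A$ supply $B_0$ and $\kappa$. Here $\tilde O$ hides fixed powers of $\log(3Nn\kappa/\delta)$.

**Theorem 1.** *Under 1.1) and 1.2), let $\eta\in(0,1/2]$. Algorithm 1 uses*
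$$
\tilde O\big(\min\{Nn,\ N+\chi^2n/\eta^2\}\big)
$$
*products, and with probability at least $1-\delta$ its output satisfies*
$$
(1-\eta)A\preceq B\preceq(1+\eta)A.\tag{8}
$$

**Theorem 2.** *Under 1.1) and 1.3), let $g\in\mathbb R^n$ and $\varepsilon\in(0,1)$. The method (7) uses*
$$
\tilde O\Big(\min\Big\{Nn,\ \big(N+n+N^{4/5}n^{1/5}\rho^{2/5}\big)\log\frac2\varepsilon\Big\}\Big)
$$
*products, and with probability at least $1-\delta$ it returns $d$ with*
$$
\|d+A^{-1}g\|_A\le\varepsilon\|A^{-1}g\|_A.\tag{9}
$$

Appendices A and B contain the proofs. Both theorems also hold with gradient differences. To see this, apply Lemma 1 with $\omega$ a small multiple of $\eta\lambda_{\min}(B_0)/\kappa$ or $\varepsilon\lambda_{\min}(B_0)/\kappa$, respectively. Add $\|E_i\|I$ to $D_i$ and $C_i$, add $\omega I$ to $K$, and double $B_0$. This changes $\chi$, $\kappa$ and $1+\rho$ by constant factors.

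### 4.2. Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N,n\ge1$ and $L=\log(3Nn)$. Suppose a randomized algorithm makes at most $Q$ adaptive products and succeeds with probability at least $2/3$ on every input of one of the following problems. Then $Q\ge cL^{-7}F$.*

| | Assumptions | Task | $F$ |
|---|---|---|---|
| (a) | 1.1), 1.2) | (8) with $\eta\le1/50$ | $\min\{Nn,\ N+\chi^2n/\eta^2\}$ |
| (b) | 1.1), 1.3) | (9) with $\varepsilon=1/2$ | $\min\{Nn,\ N+n+N^{4/5}n^{1/5}\rho^{2/5}\}$ |
| (c) | 1.1), 1.2) | (9) with $\varepsilon=1/2$ | $\min\{Nn,\ N+n+N^{3/4}n^{1/4}\chi^{1/2}\}$ |

*The inputs may be restricted to $\kappa=O(n^3)$. In (b) they may also be restricted so that $K$ is a multiple of $I$ and $C_i=K/N$.*

The proof occupies Appendix C. Parts (a) and (b) match Theorems 1 and 2, the latter at constant accuracy. There are three further consequences.

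- **A threshold.** Let $N\ge n\ge N^{\Omega(1)}$. By Theorem 1 followed by CG, and by (c), a Newton direction costs polylogarithmically many passes exactly when $\chi\le\sqrt{N/n}$, up to logarithms.
- **A direction can be cheaper than the matrix.** For $N=n$ and $\chi=\rho=\sqrt n$, a constant-accuracy Hessian costs $\tilde\Theta(n^2)$ products. A direction, given a majorant, costs $\tilde\Theta(n^{6/5})$.
- **Knowing a majorant helps.** For $N=n$ and $\chi=\rho=n^2$, a direction costs $\tilde\Theta(n^{9/5})$ with a majorant and $\tilde\Theta(n^2)$ without one.

### 4.3. Global Convergence

We now drop positive definiteness and take $H_i=0$.

**Assumption 2.** The following constants are known.

2.1) $\Psi(\theta_0)-\inf\Psi\le\Delta$, $\|\nabla^2\Psi\|\le L_1$, and $\nabla^2\Psi$ is $L_2$-Lipschitz.

2.2) Each $\nabla^2\psi_i$ is Lipschitz. Its constant affects only the difference step $h$.

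2.3) $L_-I$ is a majorant at every $\theta$.

**Theorem 4.** *Under Assumption 2, a randomized method finds $\theta$ with $\|\nabla\Psi(\theta)\|\le\varepsilon$, with probability at least $1-\delta$, using*
$$
\tilde O\left(\Big(1+\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}\Big)\min\Big\{Nn,\ N+n+N^{4/5}n^{1/5}\Big(\frac{L_-^2}{L_2\varepsilon}\Big)^{1/5}\Big\}\right)
$$
*component gradients. Here $\tilde O$ hides logarithms of the problem parameters, including $L_1$.*

Appendix D gives the method and its analysis. For comparison, the bound of [2] has the same term $N\sqrt{L_2}\Delta\varepsilon^{-3/2}$, plus $N^{3/4}L_1^{1/2}L_2^{1/4}\Delta\varepsilon^{-7/4}$, where $L_1$ must bound every component Hessian. Theorem 4 removes the polynomial dependence on $L_1$ at the price of a dependence on $n$. We do not claim that this global bound is optimal.

## 5. Conclusion

Cancellation among the components determines the cost of learning the unknown part of a finite-sum Hessian. We found this cost up to logarithms, together with the cost of a Newton direction when the negative curvature has a known majorant. Without a majorant, we located the threshold for nearly linear cost and proved a polynomial separation. The exact cost of a direction above that threshold remains open: it lies between Theorem 3(c) and Theorem 1. Limited-memory versions of the method also remain to be found.

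## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.
2. N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
3. N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.
4. Z. Allen-Zhu. Katyusha X. ICML, 2018.
5. N. Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290.
6. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
7. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
8. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
9. J. Dennis, H. Martínez, R. Tapia. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares. JOTA, 1989.
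10. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
11. Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. arXiv:2110.02820.
12. A. Griewank, Ph. Toint. Local convergence analysis for partitioned quasi-Newton updates. Numer. Math., 1982.
13. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
14. A. Jambulapati et al. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
15. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
16. R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
17. Y. Peng, Z. Tang, W. Jia. Dense weak hiding. arXiv:2609.00045.
18. M. Pilanci, M. Wainwright. Newton sketch. SIAM J. Optim., 2017.
19. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
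20. F. Roosta-Khorasani, M. Mahoney. Sub-sampled Newton methods. Math. Program., 2019.
21. C. Royer, M. O'Neill, S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program., 2020.
22. R. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.
23. S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. ICML, 2016.
24. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
25. M. Yang, D. Xu, H. Chen, Z. Wen, M. Chen. Enhance curvature information by structured stochastic quasi-Newton methods. CVPR, 2021; arXiv:2006.09606.
26. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.
27. Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

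---

# Supplementary Material

The letters $c,C$ without subscripts denote positive absolute constants. We use four standard Gaussian facts, in which $\Omega$ is a standard Gaussian matrix with $k$ columns and $\Sigma$ is fixed.

- **(G1)** If $\Omega$ has $r\le k$ rows, then $\sigma_{\min}(\Omega)\ge\sqrt k-\sqrt r-t$. For any number of rows, $\|\Sigma\Omega\|\le\|\Sigma\|_F+\|\Sigma\|(\sqrt k+t)$. Each bound fails with probability at most $e^{-t^2/2}$ [8, 13].
- **(G2)** $\frac k2\|\Sigma\|_F^2\le\|\Sigma\Omega\|_F^2\le2k\|\Sigma\|_F^2$, except with probability $2e^{-k/16}$ [15, Lemma 1].
- **(G3)** A standard Gaussian $Z\in\mathbb S^k$ satisfies $\|Z\|\le\sqrt{2k}+t$, except with probability $2e^{-t^2/2}$ [8]. In particular, $\mathbb P(\|Z\|>3\sqrt k)\le2e^{-k}$.
- **(G4)** Suppose linear functionals of a standard Gaussian vector are revealed adaptively. Given the outcomes, its projection on their common kernel is standard Gaussian on that kernel. This follows by induction from the independence of orthogonal components.

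## A. Proof of Theorem 1

**Lemma 4.** *Let $S$ be a sum of independent $n\times n$ matrices $X_i$ with $0\preceq X_i\preceq bI$, and let $\bar S=\mathbb ES$. For $\beta\in(0,1]$, with probability at least $1-2ne^{-u}$,*
$$
\pm(S-\bar S)\preceq\beta\bar S+(bu/\beta)I.
$$

*Proof.* Iterating [24, Corollary 3.3] gives, for fixed symmetric $F$,
$$
\mathbb E\operatorname{tr}\exp(F+tS)\le\operatorname{tr}\exp\Big(F+\sum_i\log\mathbb Ee^{tX_i}\Big).
$$
Take $t=\pm\beta/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log\mathbb Ee^{tX_i}\preceq(t+t^2b)\mathbb EX_i$. For $F=-(t+t^2b)\bar S$, the right side is therefore at most $n$. By Markov's inequality, $F+tS\preceq uI$ except with probability $ne^{-u}$. Divide by $|t|$. ∎

**Lemma 5.** *Let $R\in\mathbb S^n$ and $k\ge4$, and let $O$ be an orthonormal basis of the range of $R\Omega$. Then $\|R(I-OO^\top)\|^2\le200\|R\|_F^2/k$, except with probability $2e^{-k/32}$.*

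*Proof.* We follow [13]. By rotation invariance, take $R=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $\min\{n,\lfloor k/4\rfloor\}$ eigenvalues of largest modulus. Then $\|\Sigma_2\|\le2\|R\|_F/\sqrt k$.

Partition $\Omega$ accordingly. By (G1) with $t=\sqrt k/4$, we have $\sigma_{\min}(\Omega_1)\ge\sqrt k/4$ and $\|\Sigma_2\Omega_2\|\le3.5\|R\|_F$.

A unit vector $x$ orthogonal to the range of $R\Omega$ satisfies $\Omega_1^\top\Sigma_1x_1=-\Omega_2^\top\Sigma_2x_2$. Hence $\|\Sigma_1x_1\|\le14\|R\|_F/\sqrt k$, and $\|Rx\|^2\le(196+4)\|R\|_F^2/k$. ∎

### A.1. Proof of Lemma 2

For the analysis, define (5) at all $J$ levels of every component, whether or not they are executed. Except with probability $4NJe^{-u}$, the conclusions of Lemma 5 and (G2) hold at every level. Condition on Gaussian matrices with this property. Only the independent $\xi_i$ remain random.

**The residuals.** Fix $i$ and put $a=\|F_i\|_*$. Since $R_{l+1}=(I-OO^\top)R_l(I-OO^\top)$, the spectral and nuclear norms of $R_l$ do not increase. Almost surely $R_J=0$, because $k_{J-1}\ge n$. Moreover,
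$$
\|R_{l+1}\|\le\sqrt{200/k_l}\,\|R_l\|_F\le c_{l+1}\le29\|R_l\|_F/\sqrt{k_l}.
$$
Using $\|R_{l+1}\|_F^2\le a\|R_{l+1}\|$ and $k_0\ge800$, induction gives $\|R_l\|_F^2\le2^{-l}a^2$. Therefore $2k_{l+1}c_{l+1}\le116\sqrt{k_0}\,a$.

**The cost.** Level $l$ is executed with probability $p_l$, and $p_l\le c_l/\vartheta$ for $l\ge1$. The expected cost is at most
$$
2Nk_0+116J\sqrt{k_0}\,\tau/\vartheta=O(Nu+nJ^3u^{3/2}/\alpha^2).
$$
Each component costs at most $n$. By the scalar case of Lemma 4, the cost is at most twice its mean plus $nu$, except with probability $2e^{-u}$.

**The error.** If $p_l<1$, then $\vartheta p_l=\min_{1\le j\le l}c_j\ge\|R_l\|$, so $\|\Delta_l\|\le2\vartheta p_l$. In particular, $\Delta_l=0$ when $p_l=0$. Since $\sum_l\Delta_l=F_i$, we obtain $\mathbb EX=\sum_iF_i$.

Each component contributes a positive semidefinite matrix of norm at most $2J\vartheta$ to $S^+$, and likewise to $S^-$. Put $z=2J\vartheta u/\beta=\alpha\tau/(12n)$. By Lemma 4, except with probability $4ne^{-u}$, both $S=S^+$ and $S=S^-$ satisfy
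$$
\pm(S-\bar S)\preceq\beta\bar S+zI.\tag{10}
$$
This implies $\bar S\preceq2S+2zI$, and hence $\pm(S-\bar S)\preceq2\beta S+2zI$. Adding the two bounds gives $\pm(X-\sum_iF_i)\preceq\Gamma$.

Finally, $\|\Delta_l\|_*\le2a$ gives $\operatorname{tr}(\bar S^++\bar S^-)\le2J\tau$. By (10),
$$
\operatorname{tr}(S^++S^-)\le2(1+\beta)J\tau+2nz\le4J\tau.
$$
Thus $\operatorname{tr}\Gamma\le8\beta J\tau+\alpha\tau/3=\alpha\tau$. The failure probabilities add to at most $(4NJ+4n+2)e^{-u}\le\delta$. ∎

### A.2. Proof of Lemma 3

Take $D_i$ from (3) and put $\tilde D_i=B^{-1/2}D_iB^{-1/2}$. Since $A\preceq B$, we have $\sum_i\tilde D_i\preceq\chi I$.

If $\pm F\preceq D$, then $\|F\|_*\le\operatorname{tr}D$, as one sees in an eigenbasis of $F$. Hence
$$
\sum_i\|Y_t^{1/2}\tilde A_iY_t^{1/2}\|_*\le\sum_i\operatorname{tr}(Y_t\tilde D_i)\le\chi,
$$
and Lemma 2 applies to every call. Assume that all $T$ calls succeed, and put $\tilde\Pi=\sum_i\tilde A_i$. Then $\pm(X_t-\tilde\Pi)\preceq\Gamma_t$ and $\operatorname{tr}(Y_t\Gamma_t)\le\eta_0/64$. Since $P_t\preceq4\Gamma_t/\eta_0$,
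$$
\|P_t^\perp(X_t-\tilde\Pi)P_t^\perp\|\le\eta_0/4,\qquad\operatorname{tr}(Y_tP_t)\le1/16.\tag{11}
$$

Let $\Phi_t=\operatorname{tr}\exp(\sum_{s<t}P_s)$. The Golden–Thompson inequality and $e^{P_t}=I+(e-1)P_t$ give $\Phi_{t+1}\le e^{1/8}\Phi_t$. Consequently,
$$
\Big\|\sum_tP_t\Big\|\le\log n+T/8\le T/4.
$$

Define $\mathcal M(E)=T^{-1}\sum_tP_t^\perp EP_t^\perp$ for symmetric $E$. Then
$$
E-\mathcal M(E)=\frac1T\sum_t(P_tE+EP_t-P_tEP_t).
$$
Each of the three averages has norm at most $\|E\|/4$. For the last one, use $\pm P_tEP_t\preceq\|E\|P_t$. It follows that $\|E\|\le4\|\mathcal M(E)\|$.

The normal equations of (6) read
$$
\mathcal M(\hat X-\tilde\Pi)=\frac1T\sum_tP_t^\perp(X_t-\tilde\Pi)P_t^\perp.
$$
By (11), $\|\hat X-\tilde\Pi\|\le\eta_0$, which is the claimed error bound. The cost follows from Lemma 2. ∎

### A.3. Completion of the Proof

Give each call to Fit failure probability $\delta/(j_*+1)$, and stop the algorithm if a call exceeds its budget. When all calls succeed, induction gives
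$$
A\preceq B_{j+1}\preceq A+B_j/2.
$$
Thus $B_j\preceq(2+2^{-j}\kappa)A$, and $B_{j_*}\preceq3A$. The last call yields (8). Summing the costs, and recalling that they never exceed $Nn$, proves the theorem. ∎

## B. Proof of Theorem 2

Put $M=A+2K$ and $D_i=A_i+2C_i$. By (4), $\pm A_i\preceq D_i$. Since $H\succeq0$, also $\sum_iD_i\preceq M$. In addition, $M\preceq B_0+2K\preceq\kappa M$.

Theorem 1 therefore applies to $M$ with $\chi=1$, although the $A_i$ are indefinite. It uses $\tilde O(N+n/\eta^2)$ products, and the matrix (7) satisfies
$$
A\preceq\hat A\preceq A+4\eta M.\tag{12}
$$
Since $K\preceq\rho A$, we get $\hat A\preceq\kappa'A$ with $\kappa'=1+4\eta(1+2\rho)$.

After $t$ iterations from zero, preconditioned CG has relative error at most $2e^{-2t/\sqrt{\kappa'}}$ in the $A$-norm. Each iteration costs one pass. Our choice of $\eta$ gives
$$
n/\eta^2\le4n+N^{4/5}n^{1/5}\rho^{2/5},\qquad N\sqrt{\eta\rho}\le N^{4/5}n^{1/5}\rho^{2/5}.
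$$
Adding the two costs proves the theorem. ∎

## C. Proof of Theorem 3

### C.1. Reduction to Block Instances

We first show $Q\ge N/3$. Take $H=0$, $g=e_1$ and $A_i=I/N$, and compare this with the input in which a uniformly random component is increased by $9I$. Both inputs admit $\chi=1$, $K=0$, $B_0=10I$ and $\kappa=10$. Their acceptable outputs are disjoint. The two runs can be coupled to differ with probability at most $Q/N$, so $Q/N\ge1/3$.

Put $(p,x)=(1,\chi/\eta)$, $(5,\rho)$ and $(4,\chi)$ in cases (a), (b) and (c). Up to a factor of two,
$$
F=\min\{Nn,\ N+n+N(x^2n/N)^{1/p}\}.
$$
Let $k_*=\lceil CL\rceil$ with $C$ large. We will prove the following statement for a small absolute constant $c_1\in(0,1]$.

**Claim.** *Let $b,m\ge1$ and $k\ge k_*$ be integers with $bk\le n$ and $bm\le N$. If $m=1$ or $mk^{p-1}\le c_1x^2/L^3$, then $Q\ge c\,bmk/L^3$.*

The Claim implies the theorem. If $n\ge k_*$, the choice $(b,m,k)=(1,1,n)$ gives $Q\ge cn/L^3$. Together with $Q\ge N/3$, this gives $Q\ge c(N+n)/L^3$ for every $n$. Next let
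$$
k=\min\Big\{n,\ \Big\lfloor\Big(\frac{c_1x^2n}{2L^3N}\Big)^{1/p}\Big\rfloor\Big\}.
$$
If $k\ge\max\{k_*,n/N\}$, take $b=\lfloor n/k\rfloor$ and $m=\lfloor N/b\rfloor$. Then $m\le2Nk/n$ and $bm\ge N/2$, so the Claim gives $Q\ge cNk/L^3$. Otherwise $Nk\le Nk_*+n$.

In both cases $Q\ge cN(k+1)/L^4$. Since $N(k+1)\ge cL^{-3}\min\{Nn,N(x^2n/N)^{1/p}\}$, the theorem follows.

To prove the Claim, we use $b$ disjoint coordinate blocks of size $k$ and assign $m$ components to each. Unused components are zero.

### C.2. The Claim in Case (a)

Let $H=I$. On its block, set $A_i=sZ_i$, where $s=7\eta/\sqrt{mk}$ and the $Z_i\in\mathbb S^k$ are independent standard Gaussians.

By (G3), with probability at least $0.99$, every component has norm at most $21\eta/\sqrt m$ and every block sum has norm at most $21\eta$. On this event $I/2\preceq A\preceq3I/2$ and $\chi_*\le42\eta\sqrt m\le\chi$. We supply $B_0=2I$ and $\kappa=4$. Success then forces squared Frobenius error at most $2.25\eta^2k$ on every block.

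Suppose $Q\le bmk/16$, and condition on the transcript. Some block received at most $mk/16$ products. By (G4), its sum is a known matrix plus a centered Gaussian $G$, whose covariance operator has norm at most $s^2m=49\eta^2/k$. If its components received $q_i\le k$ independent queries, Jensen's inequality gives
$$
v:=\mathbb E\|G\|_F^2\ge\frac{s^2}2\sum_i(k-q_i)^2\ge21\eta^2k.
$$
Also $\operatorname{Var}\|G\|_F^2\le98\eta^2v/k$. Chebyshev's inequality yields $\mathbb P(\|G\|_F^2\le v/2)\le19/k^2$.

By Anderson's inequality, a translated ball has no greater Gaussian measure than the centered one. The required accuracy is therefore reached with probability at most $19/k^2<0.99\cdot2/3$, a contradiction. ∎

### C.3. A Masked Wishart Matrix

The reduction from linear systems to the smallest eigenvalue of a Wishart matrix comes from [7]. Here the matrix is split among components that may be queried along different subspaces. The following lemma produces one direction about which all the observations together say little.

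**Lemma 6.** *Let $\mathcal S_1,\dots,\mathcal S_r$ be subspaces of a Euclidean space of dimension $q$. One can select at most $s=\lceil4\log(4q)\rceil$ of them so that every $X$ in their intersection has a decomposition*
$$
X=\sum_{i=1}^rE_i,\qquad E_i\in\mathcal S_i,\qquad\sum_i\|E_i\|^2\le16\|X\|^2/r.
$$

*Proof.* Restrict to the span of the subspaces. Let $\mathcal Q_i$ project onto $\mathcal S_i$, and put $\Phi=r^{-1}\sum_i\mathcal Q_i\succ0$. The vectors $E_i=\mathcal Q_i\Phi^{-1}X/r$ sum to $X$. They satisfy $\sum_i\|E_i\|^2=\|y\|^2/r$, where $y=\Phi^{-1/2}X$.

The operators $\Phi^{-1/2}\mathcal Q_i\Phi^{-1/2}$ average to $I$. Let $\mathcal R_i$ be their spectral projectors for eigenvalues above $8$, so that the $\mathcal R_i$ average to at most $I/8$. Apply Lemma 4 to $s$ independent uniform indices, with $\beta=1$ and $u=\log(4q)$. It shows that some indices $i_1,\dots,i_s$ satisfy $\sum_j\mathcal R_{i_j}\preceq sI/2$.

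If $X\in\mathcal S_i$, then $y=\Phi^{-1/2}\mathcal Q_iX$, so $\|(I-\mathcal R_i)y\|^2\le8\|X\|^2$. Averaging over the selected indices gives $\|y\|^2/2\le8\|X\|^2$. ∎

Let $W\in\mathbb S^k$ have density proportional to $e^{-\operatorname{tr}W}$ on the positive semidefinite cone. Let $Z_0,\dots,Z_m$ be independent standard Gaussians in $\mathbb S^k$, independent of $W$, and put $\bar Z=m^{-1}\sum_{i\ge1}Z_i$. Define
$$
A_i=\frac{W+\nu Z_0}{m}+\frac{\sigma}{\sqrt m}(Z_i-\bar Z),\qquad\sigma^2=3000k\log k,\quad\nu=k^{-3}.\tag{13}
$$

**Lemma 7.** *Let $k$ exceed a large absolute constant. Suppose an algorithm makes at most $mk/(40\log k)$ products with (13), and let $\mathcal E$ be the event that it accepts. With $c_0=1-e^{-1/800}$,*
$$
\mathbb P\Big(\mathcal E,\ \lambda_{\min}(W)\le\frac1{100k}\Big)\ge c_0\big(\mathbb P(\mathcal E)-0.1\big).
$$

*Proof.* The inequality is preserved by averaging, so we may fix the random choices of the algorithm. Let $U_i$ be the span of its queries to $A_i$. Put
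$$
\mathcal S_i=\{E\in\mathbb S^k:EU_i=0\},\qquad\mathcal N=\mathcal S_1\times\dots\times\mathcal S_m,\qquad q=k(k+1)/2.
$$

**Step 1: the likelihood.** For any fixed $W\in\mathbb S^k$, the tuple $(A_i)$ is Gaussian with mean $(W/m,\dots,W/m)$. Its covariance $\mathcal C$ equals $\nu^2/m$ on constant tuples and $\sigma^2/m$ on tuples with zero sum.

Put $y=\mathcal C^{-1/2}(A_i)$ and $\iota(W)=\mathcal C^{-1/2}(W/m,\dots,W/m)$. Let $\mathcal P$ be the orthogonal projector with kernel $\mathcal C^{-1/2}\mathcal N$. The transcript determines $\mathcal Py$.

The likelihood ratio of $y$ against $W=0$ is $\exp(\langle\iota(W),y\rangle-\|\iota(W)\|^2/2)$. Taking its conditional expectation by (G4) gives the likelihood ratio of the transcript:
$$
\ell(W)=\exp\big(\langle\iota(W),\mathcal Py\rangle-\tfrac12\|\mathcal P\iota(W)\|^2\big).
$$
Thus $\log\ell$ is a concave quadratic with Hessian $-\mathcal J$, where
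$$
\langle X,\mathcal JX\rangle=\min_{(E_i)\in\mathcal N}\big\|\mathcal C^{-1/2}(X/m-E_i)_i\big\|^2.\tag{14}
$$
Taking $E_i=0$ shows $\mathcal J\preceq\nu^{-2}I$.

**Step 2: a poorly observed direction.** At least $m/2$ components have $\dim U_i\le k/(20\log k)$. Apply Lemma 6 to their subspaces $\mathcal S_i$. It selects at most $10\log k$ indices.

Let $h\in\mathbb S^k$ be the projector onto the orthogonal complement of the selected $U_i$. It is determined by the transcript, lies in every selected $\mathcal S_i$, and has $k/2\le\operatorname{tr}h=\|h\|_F^2\le k$. Hence $h=\sum_iE_i$ for some $(E_i)\in\mathcal N$ with $\sum_i\|E_i\|_F^2\le32k/m$.

The tuple $(h/m-E_i)_i$ has zero sum, and its norm is at most that of $(E_i)$. By (14),
$$
j:=\langle h,\mathcal Jh\rangle\le32k/\sigma^2\le1.\tag{15}
$$

**Step 3: the score in this direction.** We use the method of mixtures, as in [1]. Let $Y=\nabla\log\ell(W)$ at the true $W$. For fixed $X$, the ratio $\ell(W+X)/\ell(W)$ has mean one. Integrating over $X\sim N(0,\sigma^2I)$ gives
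$$
\mathbb E\Big[\det(I+\sigma^2\mathcal J)^{-1/2}\exp\Big(\tfrac12\langle Y,(\mathcal J+\sigma^{-2}I)^{-1}Y\rangle\Big)\Big]=1.
$$
By Markov's inequality, with probability at least $0.95$,
$$
\langle Y,(\mathcal J+\sigma^{-2}I)^{-1}Y\rangle\le q\log(1+\sigma^2/\nu^2)+2\log20\le5k^2\log k.
$$
Cauchy–Schwarz and (15) then give $\langle Y,h\rangle^2\le5k^2\log k\cdot33k/\sigma^2\le k^2/16$. Therefore
$$
\mathbb P\big(\operatorname{tr}h-\langle Y,h\rangle\ge k/4\big)\ge0.95.\tag{16}
$$

**Step 4: distance to the boundary.** Given the transcript, $W$ has density proportional to $e^{-\operatorname{tr}W}\ell(W)$ on the cone. Condition also on the line $W+\mathbb Rh$. It meets the cone in a half-line $\{W_0+th:t\ge0\}$ with $W_0$ singular. Writing $W=W_0+th$, we have $\lambda_{\min}(W)\le t$.

The conditional density of $t$ is proportional to $e^{-at-jt^2/2}$. Here $a$ is fixed by the conditioning, and $a+jt=\operatorname{tr}h-\langle Y,h\rangle$. Translating the integral shows that, for $t_1,w\ge0$,
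$$
a+jt_1\ge k/8\quad\Longrightarrow\quad\mathbb P(t\ge t_1+w\mid\text{transcript, line})\le e^{-kw/8}.\tag{17}
$$

Suppose $a<k/8$. If $j=0$, the event in (16) cannot occur. Otherwise, since $j\le1$, it requires $t$ to exceed the solution of $a+jt_1=k/8$ by at least $k/8$. By (17), this has conditional probability at most $e^{-k^2/64}\le0.05$. Together with (16), we obtain $\mathbb P(a<k/8)\le0.1$.

When $a\ge k/8$, (17) with $t_1=0$ gives $t\le1/(100k)$ with conditional probability at least $c_0$. Since $\mathcal E$ is determined by the transcript, the lemma follows. ∎

### C.4. The Claim in Cases (b) and (c)

**Valid blocks.** Three properties of $W$ follow from its density.

- Translation by $tI$ gives $\mathbb P(\lambda_{\min}(W)\ge t)=e^{-kt}$.
- Scaling gives $\mathbb E\operatorname{tr}W=k(k+1)/2$.
- Conditioning on all entries except $W_{jj}$ shows that the Schur complement $1/(W^{-1})_{jj}$ is exponential with mean one.

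Put $\gamma=c_0/20$. Let $\mathcal G$ be the event that
$$
\lambda_{\min}(W)\ge\frac\gamma k,\qquad\operatorname{tr}W\le\frac{k^2}\gamma,\qquad\max_{0\le i\le m}\|Z_i\|\le3\sqrt k,
$$
$$
\sum_{i=1}^m\|W^{-1/2}Z_iW^{-1/2}\|\le\frac{mk}{\gamma}\Big(1+\log\frac k\gamma\Big).
$$
Each of the first three conditions fails with probability at most $\gamma$. For the fourth, diagonalizing $W$ gives $\mathbb E[\|W^{-1/2}Z_iW^{-1/2}\|_F^2\mid W]\le(\operatorname{tr}W^{-1})^2$. Also,
$$
\mathbb E\big[\operatorname{tr}W^{-1};\ \lambda_{\min}(W)\ge\gamma/k\big]\le\sum_j\mathbb E\min\{(W^{-1})_{jj},k/\gamma\}\le k\Big(1+\log\frac k\gamma\Big).
$$
Markov's inequality now yields $\mathbb P(\mathcal G^c)\le4\gamma$.

On $\mathcal G$, the block sum $\bar W=W+\nu Z_0$ satisfies $W/2\preceq\bar W\preceq3W/2$. In particular, $\bar W\succeq\mu I$ with $\mu=\gamma/(2k)$.

Place an instance from $\mathcal G$ on each block, set $H=0$, and add $\mu I$ on the unused coordinates to $A_1$. Then $B_0=(3k^2/2\gamma)I$ is valid with $\kappa=O(k^3)$. If $m=1$, all components are positive semidefinite, so $\chi=1$ and $K=0$ are valid. For $m>1$ we check the two cases separately.

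*Case (b).* The second term of (13) has norm at most $w=6\sigma\sqrt{k/m}$. Thus $K=mwI$ is a majorant, and
$$
K\preceq Ck^2\sqrt{m\log k}\,A\preceq\rho A.
$$
To arrange $C_i=K/N$, add $wI$ to each used component on its own block. Then subtract $(mw/N)I$, on the union of the blocks, from all $N$ components. These known shifts leave $A$ and the available information unchanged.

*Case (c).* On each block take
$$
D_i=\frac{\bar W}m+\frac\sigma{\sqrt m}\big\|W^{-1/2}(Z_i-\bar Z)W^{-1/2}\big\|\,W,
$$
and add $\mu I$ to $D_1$ on the unused coordinates. This gives $\chi_*\le1+C\sqrt m\,(k\log k)^{3/2}\le\chi$.

None of the supplied data depends on the random matrices.

**From a solver to an eigenvalue test.** Apply the assumed solver repeatedly to the current residual. Accept a correction only if it lowers the quadratic objective, which takes one pass to check. The error in the $A$-norm never increases, and each call halves it with probability at least $2/3$.

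Put $r=\lceil\log_2(2k)\rceil$. By a Chernoff bound, $O(L)$ calls reach relative error $\mu/(k\sqrt b)$, except with probability $\gamma/r$. For a right-hand side whose blocks have norm at most one, the Euclidean error is then at most $1/k$.

Run $r$ inverse power steps on all blocks at once, starting from independent uniform unit vectors. Normalize each nonzero block before a solve and undo the scaling afterwards. The total cost is $Q'=O(L^2(Q+N))=O(L^2Q)$. Except with probability $\gamma$, the iterates on every block satisfy
$$
\|y_{t+1}-\bar W^{-1}y_t\|\le\|y_t\|/k.
$$
With $\phi=\|\bar W^{-1}\|$, induction gives
$$
\|y_r\|\le(\phi+1/k)^r,\qquad\|y_r-\bar W^{-r}y_0\|\le(\phi+1/k)^r-\phi^r.
$$

If $\lambda_{\min}(W)\ge1/(4k)$, then $\phi\le8k$ and $\|y_r\|\le(9k)^r$.

If $\lambda_{\min}(W)\le1/(100k)$, then $\phi\ge64k$. Except with probability $k^{-1/2}\le\gamma$, the vector $y_0$ has overlap at least $1/k$ with a bottom eigenvector of $\bar W$. Since $(1+1/(k\phi))^r-1\le1/(2k)$, we then have $\|y_r\|\ge\phi^r/(2k)\ge(32k)^r$.

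We therefore accept a block when $\|y_r\|\le(9k)^r$.

**Isolating one block.** Given one instance of (13), place it on a uniformly random block. Fill the other blocks with independent instances conditioned on $\mathcal G$, and simulate their products. Run the test and report its decision for the chosen block. Abort and reject if that block would receive more than $Q'/(\gamma b)$ products.

Given that the input lies in $\mathcal G$, the blocks are independent and identically distributed, and the chosen position is independent of the unaborted run. The abort probability is thus at most $\gamma$.

Counting $\mathcal G^c$, failed solves, small overlap and aborts, the test errs with probability at most $7\gamma$. It accepts with probability at least $e^{-1/4}-7\gamma\ge0.7$, while
$$
\mathbb P\Big(\text{accept},\ \lambda_{\min}(W)\le\frac1{100k}\Big)\le7\gamma<0.6c_0.
$$
Lemma 7 forces $Q'/(\gamma b)>mk/(40\log k)$. Hence $Q\ge c\,bmk/L^3$, which proves the Claim and Theorem 3. ∎

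## D. Proof of Theorem 4

### D.1. Proof of Lemma 1

Take $E_i=\nu Z_i$ with independent standard Gaussians $Z_i\in\mathbb S^n$. The bound on $\sum_i\|E_i\|$ follows from (G3).

By linearity, it suffices to answer a unit query $v$ orthogonal to the span $U_i$ of earlier queries to component $i$. Symmetry and the earlier answers determine the part of the answer in $U_i$. Let $P$ project onto $U_i^\perp$, and let $\tilde w$ be the inexact product. For the remaining part, return $P\tilde w$ plus a fresh centered Gaussian vector with covariance $\nu^2(P+vv^\top)/2$.

If $\tilde w=A_iv$, then by (G4) this is exactly the conditional law of the answer for $A_i+\nu Z_i$. An error of norm $\zeta$ adds at most $\zeta^2/\nu^2$ to the Kullback–Leibler divergence. There are at most $Nn$ such queries, so the total divergence is at most $\delta^2$. Pinsker's inequality completes the proof. ∎

### D.2. One Iteration

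The outer method alternates damped Newton and negative curvature steps, as in [21]. Put $\lambda=\sqrt{L_2\varepsilon}/2$.

Consider a point with $\Psi(\theta)\le\Psi(\theta_0)$, and compute $g=\nabla\Psi(\theta)$. Then $\|g\|^2\le2L_1\Delta$. By Lemma 1 with $\omega=\lambda/4$, we may analyze exact products with perturbed components. Their sum $G$ satisfies $\|G-\nabla^2\Psi(\theta)\|\le\lambda/4$, and $K=(L_-+\lambda/4)I$ is a majorant for them.

Put $A=G+2\lambda I$, $M=A+2K$ and $\rho=1+L_-/\lambda$. The matrix $A$ may be indefinite, but
$$
2\lambda I\preceq M\preceq(L_1+2L_-+3\lambda)I.
$$
As in Appendix B, Theorem 1 applies to $M$ with $\chi=1$ and gives $\hat A$ satisfying (12). We next obtain one of two outcomes:

- (i) a unit vector $v$ with $v^\top Gv<-\lambda$;
- (ii) a vector $d$ with $\|Ad+g\|\le\varepsilon/4$ and $-g^\top d=d^\top Ad\ge0$.

If $\lambda_{\min}(\hat A)<\lambda$, a bottom eigenvector of $\hat A$ gives (i), because $A\preceq\hat A$.

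Otherwise $\lambda I\preceq\hat A\preceq3M$. Use $t+1$ passes to compute the action of $A$ on
$$
\mathcal K=\operatorname{span}\{(\hat A^{-1}A)^j\hat A^{-1}g:\ 0\le j\le t\}.
$$
If a unit $v\in\mathcal K$ has $v^\top Av<\lambda$, we again have (i). If not, (12) gives $A\preceq\hat A\preceq\kappa'A$ as quadratic forms on $\mathcal K$, with $\kappa'=1+4\eta(1+2\rho)$.

In that case let $d$ be the $t$-th preconditioned CG iterate for the problem restricted to $\mathcal K$. It satisfies $-g^\top d=d^\top Ad\ge0$. Since $\hat A^{-1}(Ad+g)\in\mathcal K$, its full and restricted preconditioned residuals coincide. The CG bound therefore gives
$$
\|Ad+g\|\le2\sqrt{3\kappa'\|M\|/\lambda}\;e^{-2t/\sqrt{\kappa'}}\,\|g\|.
$$
Thus $t=\tilde O(\sqrt{\kappa'})$ yields (ii). By the calculation in Appendix B, the iteration uses
$$
\tilde O\big(\min\{Nn,\ N+n+N^{4/5}n^{1/5}\rho^{2/5}\}\big)\tag{18}
$$
component gradients.

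### D.3. Number of Iterations

Put $s=\lambda/L_2$. We use Taylor's formula with the $L_2$-Lipschitz Hessian.

In case (i), choose the sign of $v$ so that $g^\top v\le0$, and move to $\theta+sv$. The objective changes by at most
$$
-\tfrac38\lambda s^2+\tfrac16L_2s^3\le-\frac{\lambda^3}{5L_2^2}.
$$

In case (ii) with $\|d\|>s$, put $a=s/\|d\|<1$ and move to $\theta+ad$. Since $\nabla^2\Psi(\theta)\preceq A-\frac74\lambda I$, the objective changes by at most
$$
-\Big(a-\frac{a^2}2\Big)d^\top Ad-\tfrac78\lambda s^2+\tfrac16L_2s^3\le-\frac{\lambda^3}{5L_2^2}.
$$

In case (ii) with $\|d\|\le s$, return $\theta+d$. Its gradient satisfies
$$
\|\nabla\Psi(\theta+d)\|\le\frac\varepsilon4+\frac94\lambda s+\frac12L_2s^2=\frac{15}{16}\varepsilon.
$$

The method therefore stops within $I_*=1+\lceil40\sqrt{L_2}\Delta\varepsilon^{-3/2}\rceil$ iterations, provided each one makes the stated decrease or returns a stationary point. This is a property of the output of an iteration, so it transfers under the total variation bound of Lemma 1. Use failure parameter $\delta/(3I_*)$ in Lemma 1 and Theorem 1, and take a union bound over the iterations.

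Finally, multiply (18) by $I_*$, and use $\rho^{2/5}\le1+(L_-/\lambda)^{2/5}$ and $N^{4/5}n^{1/5}\le N+n$. This gives the stated bound. ∎
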